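# Flows with Multipliers and Small Denominators

Claude

*Autonomous unpublished manuscript*

## — Multipliers 1 and 2 versus Multipliers 1, 2 and 3 —

**Abstract**

Integer flow with multipliers 1 and 2 is NP-complete. Optimal fractional flows can have exponential denominators, although they can be chosen halfintegral in special networks [5]. We ask how small a common denominator can be reached in polynomial time if an integer flow exists and all constraints must be met at no more than the optimal integer cost. For multipliers 1 and 2 and $m$ arcs, no constant or polylogarithmic bound is possible unless P = NP, and $2^{(\log m)^{1-\varepsilon}}$ is impossible unless NP has quasipolynomial algorithms. In the other direction, the denominator $32m$ can always be reached. If the multiplier 3 is admitted as well, any polynomial bound would allow the shortest lattice vector to be approximated within a polynomial factor in polynomial time. Assuming that this cannot be done, a fixed finite set of positive integer multipliers containing 1 admits a polynomial bound exactly if its elements are powers of one integer.

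## 1 Introduction

A network is a digraph $N=(V,A)$ with $m$ arcs, finite integer capacities $u_a$, integer costs $c_a$, integer balances $b_v$ and positive integer multipliers $\mu_a$. A vector $f\in\mathbb R^A$ is a flow if it satisfies two conditions:

- Capacities: $0\le f_a\le u_a$ for all $a\in A$.
- Balances: for all $v\in V$,
$$(Mf)_v:=\sum_{a\text{ enters }v}\mu_af_a-\sum_{a\text{ leaves }v}f_a=b_v .$$

For a positive integer $D$, a vector $f$ is *$\frac1D$-integral* if $Df$ is integral. A *transportation network* is a bipartite network whose arcs all lead from one side to the other. Throughout, $\Gamma$ is a fixed finite set of positive integers containing 1.

Sahni [17] proved that the existence of an integer flow is NP-complete. Beygang, Engels, Krumke, Schrader and Zeck [5] showed that multipliers 1 and 2 suffice for this, and that they can force exponentially small fractions. They also obtained halfintegral optima for bipartite networks in which the multiplier depends only on the supply node. We study how far this positive result extends. Since a fractional optimum may need large denominators, we compete only with the best integer flow.

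**Definition 1** *Let $\Delta$ be a nondecreasing function. A* $\Delta$-rounding algorithm *for $\Gamma$ receives a network with multipliers in $\Gamma$ that has an integer flow. In polynomial time it returns a $\frac1D$-integral flow, for some $D\le\Delta(m)$, whose cost is at most that of every integer flow.*

For bounded integer programs with two variables per *inequality*, a halfintegral solution of this kind can be found in pseudopolynomial time [10]. Flow problems have two entries per *column* instead. For them, the general bounds known to us are exponential, whether one uses basic solutions or dyadic linear programming [1]. Other work keeps the flow integral and relaxes the constraints or restricts the costs [4, 8].

In Section 2 we show that $\{1,2\}$ has no rounding algorithm with polylogarithmic $\Delta$ unless P = NP, and none with $\Delta(m)=2^{(\log m)^{1-\varepsilon}}$ unless NP has quasipolynomial algorithms. This holds already for transportation networks, which are disposition networks in the sense of [5, Definition 1]. Unlike in the halfintegral case, a supply node may use both multipliers.

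Section 3 treats sets such as $\{1,2,3\}$ that do not consist of powers of one integer. They simulate every bounded integer program for all denominators up to an exponential bound. A polynomial $\Delta$ would therefore give a polynomial-factor approximation of the shortest lattice vector.

Sections 4 and 5 give a $32m$-rounding algorithm for $\{1,2\}$. It also shows that $\lceil\log_2m\rceil+5$ binary digits after the point suffice, whereas $(\log m)^{1-\varepsilon}$ digits do not unless NP has quasipolynomial algorithms. We do not determine the best exponent of $m$, and our lower bound $m^\delta$ for $\{1,2\}$ needs the projection games conjecture.

## 2 Complexity

We describe networks by equations. A *$\Gamma$-system* consists of variables with integer bounds $0\le x\le U_x$ and linear equations with integer right-hand sides. Every variable occurs in exactly two equations, with coefficients $-\alpha$ and $+\beta$, where $\alpha$ and $\beta$ are given as products of elements of $\Gamma$.

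To obtain a network, make each equation a node whose balance is its right-hand side. Let $x$ have coefficient $-\alpha$ at $v$ and $+\beta$ at $w$. Add a node with balance $-U_x$. Join it to $w$ by a path whose multipliers have product $\beta$, and to $v$ by a path whose multipliers have product $\alpha$. The inner nodes have balance 0 and the arcs have capacity $(\alpha+\beta)U_x$. Finally, increase $b_v$ by $\alpha U_x$.

**Lemma 1** *A $\Gamma$-system can be transformed in polynomial time into a transportation network with multipliers in $\Gamma$. Each variable is the flow on a marked arc, and for every $D$ this gives a bijection between $\frac1D$-integral solutions and $\frac1D$-integral flows.*

**Proof**
If $x$ units enter the path to $w$, then $U_x-x$ units enter the path to $v$. The paths deliver $\beta x$ and $\alpha U_x-\alpha x$, so the balances express the given equations. All flow values are integer affine functions of the variables, which gives the bijection.

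The constraints of this network again form a $\Gamma$-system, now with $\alpha=1$ and $\beta\in\Gamma$ for every variable. Apply the construction once more, with single arcs as paths. All arcs then lead from new nodes to old nodes. □

Our reduction resembles the one for fixed cost flows in [9]. It starts from the following problem.

> [LabelCover] Given a bipartite multigraph $(S_1,S_2,E)$, an alphabet $\Sigma$ and relations $R_e\subseteq\Sigma^2$ for $e\in E$, assign a label to every vertex. An edge $e$ is satisfied if its pair of labels lies in $R_e$. The value of the instance is the largest fraction of edges that can be satisfied.

Let $n$ be the size of the instance, with the alphabet and the relations written out. Distinguishing value 1 from value at most $s(n)$ is

- NP-hard for $s(n)=(\log n)^{-c}$ and every $c>0$ [7, Corollary 1.4];
- NP-hard under quasipolynomial reductions for $s(n)=2^{-(\log n)^{1-\varepsilon}}$ and every $0<\varepsilon<1$ [3, 16];
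- NP-hard for $s(n)=n^{-\delta}$ and some $\delta>0$, if the projection games conjecture [15] holds.

Fix an integer $g\ge2$ and let $J$ be the least power of $g$ with $J\ge|E|$. For every vertex $v$ and label $i$, take variables $z_{vi}\in[0,1]$ and $t_{vi}\in[0,J]$. For every edge $e$ and $(i,j)\in R_e$, take $y_{eij}\in[0,1]$. Let $y(v,i)$ be the sum of those $y$-variables that belong to an edge at $v$ and give $v$ the label $i$. For both sides $S\in\{S_1,S_2\}$ we impose

$$
\begin{aligned}
Jz_{vi}-y(v,i)-t_{vi}&=0 &&(v\in S,\ i\in\Sigma),\\
-\sum_i z_{vi}&=-1 &&(v\in S),\\
\sum_{v\in S}\sum_i t_{vi}&=J|S|-|E| .
\end{aligned}\tag{1}
$$

After the equations for $S_2$ are multiplied by $-1$, this is a $\{1,g\}$-system.

**Lemma 2** *If the instance has value 1, then (1) has an integer solution. If (1) has a $\frac1D$-integral solution, then the value is at least $1/D^2$.*

**Proof**
Given a labelling that satisfies all edges, let $z$ and $y$ indicate its labels and label pairs. Put $t_{vi}=(J-\deg v)z_{vi}$. This solves (1).

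Now take a $\frac1D$-integral solution. Each list $\Lambda(v)=\{i:z_{vi}>0\}$ has between 1 and $D$ elements. The equations for $S_1$ show that the $y$-variables sum to $|E|$, so at least $|E|$ of them are positive. If $y_{eij}>0$ and $e=(v,w)$, the first line of (1) gives $i\in\Lambda(v)$ and $j\in\Lambda(w)$.

Choose each label independently and uniformly from its list. For every positive $y_{eij}$, the edge $e$ receives the pair $(i,j)$ with probability at least $1/D^2$. For a fixed edge these events are disjoint. Hence at least $|E|/D^2$ edges are satisfied in expectation. □

**Theorem 1** *Let $g\ge2$. Even on transportation networks with zero costs, there is no $\Delta$-rounding algorithm for $\{1,g\}$ with*

1. *$\Delta(m)=O((\log m)^c)$ for a constant $c$, unless $\mathrm P=\mathrm{NP}$;*
2. *$\Delta(m)=O(2^{(\log m)^{1-\varepsilon}})$ for a constant $0<\varepsilon<1$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\operatorname{polylog}n})$;*
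3. *$\Delta(m)=O(m^\delta)$ for a sufficiently small $\delta>0$, provided that $\mathrm P\ne\mathrm{NP}$ and the projection games conjecture holds.*

**Proof**
Lemma 1 turns (1) into a network with $m\le n^{O(1)}$ arcs. In each case the parameters can be chosen so that $\Delta(m)^2s(n)<1$ for large $n$. Run the algorithm up to its time bound. Accept if it returns a flow whose least common denominator $D$ satisfies $D^2s(n)<1$. By Lemma 2, this accepts the instances of value 1 and rejects those of value at most $s(n)$. □

All numbers in these networks are polynomially bounded in $n$. The theorem therefore also applies to pseudopolynomial algorithms, in contrast to the situation in [10].

## 3 Independent multipliers

In this section the elements of $\Gamma$ are not all powers of one integer.

The multiplicative group generated by $\Gamma$ is either cyclic or dense in the positive reals. Suppose it has a generator $\rho>1$. Then $\rho$ is rational and has an integral positive power, so $\rho$ is an integer and $\Gamma$ consists of powers of $\rho$. The group is therefore dense, and we can fix products $\alpha_0,\beta_0$ of elements of $\Gamma$ with $1<\alpha_0/\beta_0<2$. For $\{1,2,3\}$, take $\alpha_0=3$ and $\beta_0=2$.

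We construct a gadget that forces two variables to be equal. Such constraints are known as homologous arcs [17], and Itai [11] used them to express linear programs. Our gadget enforces equality for all denominators up to a bound $\Delta_0$, although its size is only logarithmic in $\Delta_0$.

Let $x$ and $x'$ be two variables of a $\Gamma$-system, both with upper bound $U$. Choose $k=O(\log(\Delta_0(U+2)))$ such that $P=\alpha_0^k$ and $Q=\beta_0^k$ satisfy

$$P>\Delta_0Q\qquad\text{and}\qquad 2^k>\Delta_0U .$$

Replace the negative occurrence of $x$ by $x_{11}$ and its positive occurrence by $x_{12}$. Replace the negative occurrence of $x'$ by $x_{22}$ and its positive occurrence by $x_{21}$. These four variables range over $[0,U]$. Add $q_1,q_2\in[0,PU]$, $r_1,r_2\in[0,Q]$ and the equations

$$
\begin{aligned}
Px_{11}-Qq_1-r_1&=0, &\qquad -Px_{12}+Qq_1+r_2&=0,\\
-Px_{21}+Qq_2+r_1&=0, & Px_{22}-Qq_2-r_2&=0 .
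\end{aligned}\tag{2}
$$

Every variable again has one positive and one negative occurrence, so the result is a $\Gamma$-system. The equations describe four divisions with remainder. Those in one row share the quotient, and those in one column share the remainder.

**Lemma 3** *Let $D\le\Delta_0$. A $\frac1D$-integral vector $(x_{ij})\in[0,U]^4$ extends to a $\frac1D$-integral solution of (2) if and only if its four entries are equal.*

**Proof**
If all entries equal $x$, take $q_1=q_2=\lfloor Px/Q\rfloor$ and $r_1=r_2=Px-Qq_1$.

Conversely, row $i$ of (2) gives
$$|x_{i1}-x_{i2}|=\frac{|r_1-r_2|}{P}\le\frac QP<\frac1D ,$$
so $x_{i1}=x_{i2}$. The first column gives
$$\frac PQ\cdot D(x_{11}-x_{21})=D(q_1-q_2)\in\mathbb Z .$$
Thus the integer $D(x_{11}-x_{21})$ is divisible by the denominator of $P/Q$ in lowest terms. Since $\alpha_0/\beta_0$ is not an integer, this denominator is at least $2^k>DU$. Hence $x_{11}=x_{21}$. □

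**Theorem 2** *Suppose that $\Gamma$ does not consist of powers of one integer. Let a system $Gx=h$, $0\le x\le U$ with integer data and an integer $\Delta_0\ge1$ be given in binary. In polynomial time one can construct a transportation network with multipliers in $\Gamma$ and one marked arc per variable, with the following property. For every $D\le\Delta_0$, the restrictions of the $\frac1D$-integral flows to the marked arcs are exactly the $\frac1D$-integral solutions of the system.*

**Proof**
Let $\ell\ge1$ bound the bit length of the coefficients. For each variable $x=x^{(0)}$ and $0\le i<\ell$, introduce variables with
$$\tilde x^{(i)}=x^{(i)},\qquad x^{(i+1)}=x^{(i)}+\tilde x^{(i)},$$
and give them the implied upper bounds. Then $x^{(i)}=2^ix$. Expanding the coefficients in binary, we obtain a system whose nonzero coefficients are $\pm1$.

Add the negative of every equation. Give each equation and its negative their own common copy of every variable that they contain. This is a $\Gamma$-system.

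It remains to make all copies of a variable equal. We apply (2) to one pair of copies after another, with $x_{11}$ and $x_{22}$ representing $x$ and $x'$ in later applications. There are polynomially many applications, each of polynomial size. Lemmas 3 and 1 complete the proof. □

We apply this to a problem whose assumed hardness within polynomial factors underlies lattice cryptography [2].

> [ShortestVector] Given a nonsingular $B\in\mathbb Z^{n\times n}$, $n\ge2$, find a nonzero vector of $B\mathbb Z^n$ of least Euclidean length $\lambda$.

**Theorem 3** *Suppose that $\Gamma$ does not consist of powers of one integer. There is a constant $\kappa$ such that any $\Delta$-rounding algorithm for $\Gamma$, even one restricted to transportation networks with zero costs, yields a polynomial-time approximation of ShortestVector within the factor $6\sqrt n\,\Delta(n^\kappa)$.*

**Proof**
We first make the bit length polynomial in $n$ by a standard truncation. By [13], we can compute in polynomial time a basis $B=(b_1,\dots,b_n)$ of the lattice with
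$$\|b_1\|\le2^{n}\lambda\qquad\text{and}\qquad\prod_i\|b_i\|\le T|\det B|,\quad T=2^{n^2}.$$
Cramer's rule and Hadamard's inequality give, for all real $x$,
$$|x_i|\,\|b_i\|\le T\|Bx\| .\tag{3}$$
A shortest vector $Bx^*$ therefore has $|x_i^*|\le T$, and $x_i^*=0$ whenever $\|b_i\|>T\|b_1\|$. Delete these long columns. The lengths of the remaining ones differ by a factor of at most $T^2$.

Scale $B$, and with it $\lambda$, by a power of two so that the shortest column has length in $[n^2T,2n^2T]$. Round the entries to nearest integers. The resulting matrix $B'$ has entries of $O(n^2)$ bits. Column $i$ has moved by at most $\sqrt n/2\le\|b_i\|/(2nT)$, so (3) yields
$$\tfrac12\|Bx\|\le\|B'x\|\le\tfrac32\|Bx\| .$$

For each column $i$ and each power of two $d$ with $1\le d\le6n^2T$, consider
$$\|B'x\|_\infty\le d,\qquad\|x\|_\infty\le T,\qquad x_i\ge1 .\tag{4}$$
An integer translation and slack variables bring (4) into the form of Theorem 2. Apply that theorem with $\Delta_0=2^n$. Each network has at most $n^\kappa$ arcs, where $\kappa$ depends only on $\Gamma$.

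Run the rounding algorithm on every network up to its time bound. Whenever this gives a nonzero rational $x$, multiply $x$ by its least common denominator and record the corresponding lattice vector. Return the shortest among $b_1$ and the recorded vectors.

If $\Delta(n^\kappa)>2^n$, then $b_1$ is good enough. Otherwise, note that $1\le\|B'x^*\|_\infty\le3n^2T$. So for some $i$ and some $d\le2\|B'x^*\|_\infty\le3\lambda$, one of $\pm x^*$ satisfies (4). That network has an integer flow, and we obtain a $\frac1D$-integral solution $x$ of (4) with $D\le\Delta(n^\kappa)$. The vector $Dx$ is integral and nonzero, and
$$\|B(Dx)\|\le2D\|B'x\|\le2D\sqrt n\,d\le6\sqrt n\,D\lambda .$$
The recorded vector is no longer than this one. □

## 4 Layered circulations

We now turn to networks with multipliers 1 and $g$, where $g\ge2$ is an integer. Here we can represent changes of a flow by ordinary circulations, using one layer for each power of $g$. Circulations may take values of either sign.

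Fix a set $F\subseteq A$ and integers $L_a\ge1$ for $a\in F$. The layered graph has nodes $(v,q)$ for $v\in V$ and integers $q\ge0$. For $a=(v,w)\in F$ and $q\ge0$, it has a copy $a^q$ that starts at $(v,q)$. This copy ends at $(w,q)$ if $\mu_a=1$ and at $(w,q+1)$ if $\mu_a=g$.

For a finitely supported function $\xi$ on the copies, define $\hat\xi\in\mathbb R^A$ by
$$\hat\xi_a=\sum_qg^q\xi(a^q)\quad(a\in F),\qquad\hat\xi_a=0\quad(a\notin F).$$
Then $(M\hat\xi)_v$ is the sum over $q$ of $g^q$ times the ordinary net inflow of $\xi$ at $(v,q)$. In particular, every circulation $\xi$ satisfies $M\hat\xi=0$.

Let $H$ be the subgraph of the copies with $0\le q\le L_a$, and $H^+$ that of the copies with $1\le q\le L_a$. We put $v$ and $w$ into the same *class* if $(v,1)$ and $(w,1)$ lie in the same weak component of $H^+$. Isolated nodes count as components. For a class $K$, let $\varphi_K(z)$ be the sum of $z_a$ over all $a\in F$ that have multiplier $g$ and end in $K$.

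**Lemma 4** *Let $Mz=0$ and $z_a=0$ for $a\notin F$.*

1. *For every class $K$ we have $|\varphi_K(z)|\le\sum_{a\in F}g^{-L_a}|z_a|$.*
2. *If $\varphi_K(z)=0$ for every class $K$, then $z=\hat\xi$ for a circulation $\xi$ on $H$.*

**Proof**
Let $\omega_v$ be the sum of $z_a$ over the arcs with multiplier $g$ that end in $v$. Write $z^q$ for the function with value $z_a$ on each $a^q$ and 0 on all other copies. Since $Mz=0$, it has net inflow $-g\omega_v$ at $(v,q)$ and $\omega_v$ at $(v,q+1)$.

1. The function $\sum_{q\ge1}g^{-q}z^q$ has net inflow $-\omega_v$ at $(v,1)$ and 0 in all other layers. The component of $H^+$ that contains $K\times\{1\}$ is finite, and its total net inflow is $-\varphi_K(z)$. Only copies with $q>L_a$ can carry a nonzero value across its boundary. Hence
$$|\varphi_K(z)|\le\sum_{a\in F}|z_a|\sum_{q>L_a}g^{-q}\le\sum_{a\in F}g^{-L_a}|z_a| .$$

2. Prescribe net inflow $-\omega_v$ at $(v,1)$ and 0 elsewhere. These numbers sum to zero on every component of $H^+$, so some function $h$ on a spanning forest of $H^+$ realises them. Let $h'$ be $h$ shifted down by one layer. It is supported on $H$ and has net inflow $-\omega_v$ at $(v,0)$ and 0 elsewhere. Thus $\xi=z^0+h-gh'$ is a circulation on $H$. Since $\hat h=g\,\widehat{h'}$, we have $\hat\xi=z$. □

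## 5 Rounding to solutions with small denominators

As in Lenstra's algorithm [14], we either round a central point or find a direction in which the polytope is thin. Lemma 4 replaces lattice basis reduction, and the directions it supplies are so thin that no branching is needed. Combining an interior point with a lattice solution of the equations is also the idea in [1, 6].

Let $\mathcal P$ be a nonempty polytope of flows, given by rational linear constraints. An arc $a$ is *free* if neither $f_a=0$ nor $f_a=u_a$ holds throughout $\mathcal P$. Let $F$ be the set of free arcs, which can be found by linear programming. The central point is an approximate analytic centre [18].

**Lemma 5** *In polynomial time one can find $\bar f\in\mathcal P$ such that $\sigma_a=\min\{\bar f_a,u_a-\bar f_a\}$ is positive for all $a\in F$ and*
$$\sum_{a\in F}\frac{|f_a-\bar f_a|}{\sigma_a}\le4m\qquad\text{for all }f\in\mathcal P.\tag{5}$$

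**Proof**
We may assume $F\neq\emptyset$. Let $s_1,\dots,s_k$, with $k\le2m$, be the functions $f_a$ and $u_a-f_a$ for $a\in F$, and put $\Phi=\prod_is_i$. For each $i$ take a vertex of $\mathcal P$ that maximises $s_i$, and let $\bar f$ be the average of these vertices. Then $\Phi(\bar f)\ge k^{-k}\max_{\mathcal P}\Phi>0$.

Find a vertex $f$ that maximises $\sum_ir_i$, where $r_i=s_i(f)/s_i(\bar f)$. If the maximum exceeds $3m$, replace $\bar f$ by $(1-\theta)\bar f+\theta f$ with $\theta=1/(12m)$ and repeat. This multiplies $\Phi(\bar f)$ by
$$\prod_i(1-\theta+\theta r_i)\ge(1-k\theta)\Bigl(1+\theta\sum_ir_i\Bigr)\ge\frac56\cdot\frac54=\frac{25}{24}.$$
So there are $O(m\log(2m))$ repetitions. Each $\bar f$ is a convex combination of polynomially many vertices with coefficients of polynomial bit length.

At the end, $\sum_ir_i\le3m$ holds for all $f\in\mathcal P$. For $a\in F$, let $s_i$ be the one of its two functions that is smaller at $\bar f$. Then $|f_a-\bar f_a|/\sigma_a=|r_i-1|\le r_i+1$. Summation gives (5). □

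The following procedure receives an integer cost bound $C$ and an integer $D\ge16gm$.

**Algorithm 1** Layered Rounding

1. Let $\mathcal P$ be the set of flows of cost at most $C$.
2. If $\mathcal P=\emptyset$, fail. Otherwise compute $F$, $\bar f$ and $\sigma$ as in Lemma 5.
3. If $\sigma_a<1/(8m)$ for some $a\in F$, add to $\mathcal P$ the equation that sets $f_a$ to the bound nearest to $\bar f_a$, and go to Step 2.
4. For $a\in F$, let $L_a$ be the least integer with $g^{L_a}>8m\sigma_a$. Compute $H$ and the classes.
5. If some $\varphi_K(\bar f)$ is not an integer, add to $\mathcal P$ the equation that sets $\varphi_K(f)$ to an integer nearest to $\varphi_K(\bar f)$, and go to Step 2.
6. Ignoring the capacities, find an integer solution $f^0$ of
$$Mf=b,\qquad f_a=\bar f_a\ \ (a\notin F),\qquad\varphi_K(f)=\varphi_K(\bar f)\ \text{ for all }K.\tag{6}$$
If there is none, fail.
7. Find a circulation $\xi$ on $H$ with $\hat\xi=\bar f-f^0$.
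8. Find an integer circulation $\eta$ on $H$ with $\lfloor D\xi\rfloor\le\eta\le\lceil D\xi\rceil$ and $c\cdot\hat\eta\le D\,c\cdot\hat\xi$. Return $f^0+\hat\eta/D$.

**Lemma 6** *Algorithm 1 runs in polynomial time. If it fails, there is no integer flow of cost at most $C$. Otherwise it returns a $\frac1D$-integral flow of cost at most $C$.*

**Proof**
We first show that no integer point is ever removed from $\mathcal P$. In Step 3, inequality (5) shows that $f_a$ is within $(4m+1)\sigma_a<1$ of the chosen bound for every $f\in\mathcal P$. An integer point therefore attains that bound.

In Step 4 we have $8m\sigma_a\ge1$, so
$$L_a\ge1\qquad\text{and}\qquad8m\sigma_a<g^{L_a}\le8gm\sigma_a .\tag{7}$$
For $f\in\mathcal P$, Lemma 4 applies to $f-\bar f$. Together with (5) and (7) it gives
$$|\varphi_K(f)-\varphi_K(\bar f)|\le\sum_{a\in F}g^{-L_a}|f_a-\bar f_a|<\frac12 .$$
Hence all integer points of $\mathcal P$ satisfy the equation added in Step 5. If Step 6 is reached, they all satisfy (6). This justifies both kinds of failure.

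Each added equation is violated by $\bar f\in\mathcal P$ and so lowers the dimension of $\mathcal P$. At most $m+1$ equations are added. They have coefficients 0 and 1 and integer right-hand sides between 0 and $\sum_au_a$. By (7), $H$ has polynomially many arcs. Step 6 is a system of linear Diophantine equations and takes polynomial time [12].

The vector $\bar f-f^0$ satisfies the hypotheses of the second part of Lemma 4. So $\xi$ exists, and it can be found by solving linear equations. Step 8 is an ordinary minimum cost circulation problem with cost $g^qc_a$ on $a^q$. Its bounds are integers and $D\xi$ is feasible, so an integer optimum has the required properties.

The returned vector $f$ is $\frac1D$-integral. It satisfies $Mf=b$ and $c\cdot f\le c\cdot\bar f\le C$, and it agrees with $\bar f$ outside $F$. For $a\in F$, (7) gives
$$|f_a-\bar f_a|\le\frac1D\sum_{q=0}^{L_a}g^q\le\frac{2g^{L_a}}D\le\frac{16gm}{D}\,\sigma_a\le\sigma_a .$$
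Thus $0\le f_a\le u_a$. □

**Theorem 4** *Let a network with $m$ arcs and multipliers 1 and $g$ be given, together with an integer $D\ge16gm$. In polynomial time one can either establish that there is no integer flow or find a $\frac1D$-integral flow whose cost is at most that of every integer flow. In particular, $\{1,2\}$ has a $32m$-rounding algorithm.*

**Proof**
Put $C_0=\sum_a|c_a|u_a$. If Algorithm 1 fails for $C_0$, there is no integer flow. It certainly fails for $-C_0-1$. Bisection between a failing and a succeeding bound gives an integer $C$ such that the algorithm succeeds for $C$ and fails for $C-1$. By Lemma 6, the flow returned for $C$ costs at most $C$, and every integer flow costs at least $C$. □

**Corollary 1** *Let $\Gamma$ be a fixed finite set of positive integers containing 1. If its elements are powers of one integer, then $\Gamma$ has an $O(m)$-rounding algorithm. Otherwise it has no $\Delta$-rounding algorithm with polynomial $\Delta$, unless ShortestVector can be approximated within a polynomial factor in polynomial time.*

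**Proof**
Suppose that $\Gamma$ consists of powers of $g\ge2$. Replace each arc with multiplier $g^j$, $j\ge2$, by a path of $j$ arcs with multiplier $g$. The first arc keeps the cost and the capacity, and the others get cost zero and sufficiently large capacities. This preserves $\frac1D$-integrality and increases $m$ by a constant factor, so Theorem 4 applies. The second statement follows from Theorem 3. □

## References

[1] A. Abdi, G. Cornuéjols, B. Guenin, L. Tunçel, "Dyadic linear programming and extensions", arXiv:2309.04601, 2023.

[2] M. Ajtai, "Generating hard instances of lattice problems", Proc. STOC, 1996.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, "Proof verification and the hardness of approximation problems", Journal of the ACM 45, 1998.

[4] E. Bamas, S. Li, L. Rohwedder, "Randomized rounding over dynamic programs", arXiv:2511.03490, 2025.

[5] K. Beygang, B. Engels, S. Krumke, R. Schrader, C. Zeck, "Integer flow with multipliers: the special case of multipliers 1 and 2", manuscript, 2009.

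[6] J. Brakensiek, V. Guruswami, "An algorithmic blend of LPs and ring equations for promise CSPs", Proc. SODA, 2019.

[7] I. Dinur, D. Steurer, "Analytical approach to parallel repetition", Proc. STOC, 2014; arXiv:1305.1979.

[8] B. Engels, R. Schrader, "Freight car dispatching with generalized flows", Networks 66, 2015.

[9] G. Even, G. Kortsarz, W. Slany, "On network design problems: fixed cost flows and the covering Steiner problem", ACM Transactions on Algorithms 1, 2005.

[10] D.S. Hochbaum, N. Megiddo, J. Naor, A. Tamir, "Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality", Mathematical Programming 62, 1993.

[11] A. Itai, "Two-commodity flow", Journal of the ACM 25, 1978.

[12] R. Kannan, A. Bachem, "Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix", SIAM Journal on Computing 8, 1979.

[13] A.K. Lenstra, H.W. Lenstra, L. Lovász, "Factoring polynomials with rational coefficients", Mathematische Annalen 261, 1982.

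[14] H.W. Lenstra, "Integer programming with a fixed number of variables", Mathematics of Operations Research 8, 1983.

[15] D. Moshkovitz, "The projection games conjecture and the NP-hardness of ln n-approximating set-cover", Theory of Computing 11, 2015.

[16] R. Raz, "A parallel repetition theorem", SIAM Journal on Computing 27, 1998.

[17] S. Sahni, "Computationally related problems", SIAM Journal on Computing 3, 1974.

[18] G. Sonnevend, "An 'analytical centre' for polyhedrons and new classes of global algorithms for linear (smooth, convex) programming", Lecture Notes in Control and Information Sciences 84, 1986.
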